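\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{titlesec}

\titleformat{\section}[block]{\normalsize\bfseries}{\thesection}{1.0em}{}
\titleformat{\subsection}[runin]{\normalsize\bfseries}{\thesubsection}{0.5em}{}
\titleformat{\paragraph}[runin]{\normalsize\itshape}{}{0em}{}
\numberwithin{equation}{section}

\newcommand{\PAR}[1]{\subsection{#1.}}
\newcommand{\LKh}{\ensuremath{\mathrm{LK}^{\mathrm{h}}}}
\newcommand{\Lh}{L^{\mathrm{h}}}
\newcommand{\hc}[1]{\mathrm{c}_{#1}}
\newcommand{\dep}{\mathrm{d}}
\newcommand{\To}{\Rightarrow}
\newcommand{\rL}[1]{\ensuremath{\mathrm{L}{#1}}}
\newcommand{\rR}[1]{\ensuremath{\mathrm{R}{#1}}}
\newcommand{\Inf}[3]{{#1}\;\dfrac{#2}{#3}}

\title{Eliminating a Skolem function from \LKh-proofs free for it:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

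\begin{document}
\maketitle

\begin{abstract}
Komara showed that, in logic without equality, the Skolem function of a
formula $\forall\vec x\exists yA$ can be removed from an \LKh-proof that is
free for the function. The cut-rank is kept and the number of sequents at most
doubles. We give a short proof of this theorem by one recursive translation of
expressions. The argument uses the freeness restriction only for strong
quantifier inferences.
\end{abstract}


\section{Introduction}

This note concerns a form of Pudl\'ak's Problem~22 \cite{CK}:
\begin{quote}
Suppose that a statement not mentioning $f$ has been derived from
$\forall\vec x A[\vec x,f(\vec x)]$. How many more steps does it take to derive
it from $\forall\vec x\exists y A[\vec x,y]$?
\end{quote}
The answer depends on the calculus. For cut-free proofs with the usual
eigenvariable condition, Baaz, Hetzl and Weller \cite{BHW} obtained exponential
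upper and lower bounds on deskolemization. Avigad \cite{Av} obtained a
polynomial bound for theories that can code finite functions.

The cost drops when the eigenvariable condition is relaxed. Aguilera and Baaz
\cite[Prop.~4.8]{AB} deskolemize cut-free proofs in their calculus
$\mathrm{LK}^{++}$, and Baaz, Gamsakhurdia, Iemhoff and Jalali
\cite[Thm.~30]{BGIJ} adapt the argument to $\mathrm{LJ}^{++}$. The method is to
turn Skolem terms into fresh variables, restore the quantifiers, and verify the
global conditions that these calculi impose on variables.

Komara \cite{Ko} also allows cuts. His calculus \LKh, for first-order logic
without equality, descends from the tableaux of \cite{KV} and has Henkin
constants in place of eigenvariables. He calls a proof \emph{free for $f$} if
replacing $f$-terms can spoil only those inferences that instantiate the last
variable of $\vec x$ in the Skolem axiom. His main theorem \cite[Thm.~8.2]{Ko}
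says that such a proof, with $l$ sequents and $n$ inferences of that kind, can
be turned into a proof from $\forall\vec x\exists yA$ with $l+n$ sequents and
the same cut-rank. It is understood that $\vec x$ is non-empty and that $y$
occurs free in $A$.

We give a new proof of this theorem, with the same length and cut-rank. It
consists of a translation that does not depend on the given proof, a
substitution lemma, and an induction with three cases. No other result about
\LKh\ is used.

Section~\ref{sc:idea} explains the idea and its sources, and
Section~\ref{sc:lk} recalls the calculus. The translation is defined in
Section~\ref{sc:tr}. The theorem and its dual are proved in
Section~\ref{sc:el}.


\section{How to avoid ordering Skolem terms: motivation behind the translation}
\label{sc:idea}

The natural substitute for a Skolem term $f(\vec s)$ is the Henkin constant
$\hc{\exists yA[\vec s,y]}$. But $\vec s$ may contain further Skolem terms, so
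one replacement disturbs another. In \cite{Ko} the Skolem terms of the proof
are therefore sorted by the deep subterm relation and replaced one after
another. The effect of the composite replacement on each of them is computed,
and a second pass, justified by a replacement lemma, removes the $f$-terms that
remain.

We take the desired outcome as a definition:
\[
f(\vec s)^*\equiv\hc{\exists yA[\vec s^{\,*},y]},
\qquad
(\hc{D})^*\equiv\hc{D^*}.
\]
This is a structural recursion. There is nothing to sort or compose, and no
$f$-term is left over. The first equation provides the witness for the restored
quantifier $\exists y$, and the second keeps the existing strong quantifier
inferences correct.

Such a map commutes with instantiation except when the instantiation closes an
$f$-semiterm, as in the step from $\forall xP(f(x))$ to $P(f(t))$. If that step
instantiates the Skolem axiom, we insert one inference for $\exists y$. Any
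other formula of this sort is, by hypothesis, never principal in a strong
inference. So we may translate it by a falsehood if it is universal and by a
truth if it is existential.

Reading a Skolem function as a choice term is a classical idea of the
$\varepsilon$-calculus (see \cite{HB,Ma}, and compare the special constants of
\cite[Ch.~4]{Sh}). From Komara we take the idea of acting inside the indices of
Henkin constants, the use of partial instances in the induction hypothesis, and
the figure \eqref{eq:fig}. The notion of a frozen occurrence is taken from Dowek
and Werner \cite{DW}, who use an identity like Lemma~\ref{par:subst} for the
replacement of a single term. What we add is the organization of the whole
argument around one recursion, and the clause with truth constants.


\section{Sequent calculus \LKh}
\label{sc:lk}

The definitions in this section are those of \cite{Ko}.

\PAR{Expressions}

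Semiterms and semiformulas, together called \emph{expressions}, are formed as
usual, with the logical symbols
$\top,\bot,\lnot,\land,\lor,\to,\exists,\forall$. Those without free variables
are \emph{terms} and \emph{formulas}. An \emph{$f$-semiterm} is a semiterm
$f(\vec t\,)$, and an \emph{$f$-term} is a closed one. Syntactic identity is
written $\equiv$, and $E_x[t]$ is the result of substituting the term $t$ for
the free occurrences of $x$ in $E$. The \emph{depth} $\dep(B)$ is $1$ if $B$ is
atomic, $\top$ or $\bot$. Otherwise it exceeds by one the greatest depth of an
immediate subsemiformula.

The \emph{Henkin expansion} $\Lh$ of a language $L$ is built in $\omega$
stages. Each stage adds a constant $\hc{D}$ for every formula $D\equiv QxB$,
$Q\in\{\exists,\forall\}$, of the language obtained so far that does not have
one yet. We call $D$ the \emph{index} of $\hc{D}$. An index contains only
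constants of earlier stages. Hence, in a structural recursion, we may treat $D$
as the immediate constituent of $\hc{D}$. When we speak of occurrences, we do
not look inside indices unless we say so.

\PAR{Inference rules}

A sequent $\Gamma\To\Delta$ is a pair of finite multisets of formulas. The
axioms are
\[
B,\Gamma\To\Delta,B\quad(B\text{ atomic}),\qquad
\bot,\Gamma\To\Delta,\qquad
\Gamma\To\Delta,\top,
\]
and the other rules are
\begin{gather*}
\Inf{\rL\lnot}{\Gamma\To\Delta,B}{\lnot B,\Gamma\To\Delta}\qquad
\Inf{\rR\lnot}{B,\Gamma\To\Delta}{\Gamma\To\Delta,\lnot B}\qquad
\Inf{\mathrm{Cut}}{\Gamma\To\Delta,B\quad B,\Gamma\To\Delta}{\Gamma\To\Delta}
\\[1ex]
\Inf{\rL\land}{B,C,\Gamma\To\Delta}{B\land C,\Gamma\To\Delta}\qquad
\Inf{\rR\land}{\Gamma\To\Delta,B\quad\Gamma\To\Delta,C}{\Gamma\To\Delta,B\land C}
\\[1ex]
\Inf{\rL\lor}{B,\Gamma\To\Delta\quad C,\Gamma\To\Delta}{B\lor C,\Gamma\To\Delta}\qquad
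\Inf{\rR\lor}{\Gamma\To\Delta,B,C}{\Gamma\To\Delta,B\lor C}
\\[1ex]
\Inf{\rL\to}{\Gamma\To\Delta,B\quad C,\Gamma\To\Delta}{B\to C,\Gamma\To\Delta}\qquad
\Inf{\rR\to}{B,\Gamma\To\Delta,C}{\Gamma\To\Delta,B\to C}
\\[1ex]
\Inf{\rL\exists}{B_x[\hc{\exists xB}],\Gamma\To\Delta}{\exists xB,\Gamma\To\Delta}\qquad
\Inf{\rR\exists}{\Gamma\To\Delta,\exists xB,B_x[t]}{\Gamma\To\Delta,\exists xB}
\\[1ex]
\Inf{\rL\forall}{B_x[t],\forall xB,\Gamma\To\Delta}{\forall xB,\Gamma\To\Delta}\qquad
\Inf{\rR\forall}{\Gamma\To\Delta,B_x[\hc{\forall xB}]}{\Gamma\To\Delta,\forall xB}.
\end{gather*}
The members of $\Gamma,\Delta$ are \emph{side formulas}. A formula displayed in
the conclusion is \emph{principal}, and its constituents or instances displayed
in the premises are \emph{minor}. The rules \rL\exists\ and \rR\forall\ are
\emph{strong}, while \rR\exists\ and \rL\forall\ are \emph{weak}. There is no
eigenvariable condition.

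\PAR{Proofs}

A proof is a finite tree of sequents built by these rules. It is a proof
\emph{in $L$} if all its formulas belong to $\Lh$. Its \emph{length} is the
number of its sequents. Its \emph{cut-rank} is the greatest depth of a
cut-formula, or $0$ if there is no cut.

\PAR{Proofs free for a Skolem function}
\label{par:free}

Fix a formula $\forall\vec x\exists yA[\vec x,y]$ of $\Lh$ and a $k$-ary
function symbol $f\notin L$. Here $\vec x$ is $x_1,\dots,x_k$ with $k\ge1$, and
the variables $\vec x,y$ are distinct. We assume that $y$ occurs free in $A$
(see Par.~\ref{par:rem} for the other case) and, as usual, that no variable is
captured when $f(\vec x)$ is put for $y$. From now on, expressions are those of
$(L\cup\{f\})^{\mathrm h}$.

For a tuple of terms $\vec s=s_1,\dots,s_j$, where $0\le j\le k$, let
\begin{align*}
F(\vec s)&\equiv\forall x_{j+1}\dots\forall x_k\,
 A[\vec s,x_{j+1},\dots,x_k,f(\vec s,x_{j+1},\dots,x_k)],\\
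G(\vec s)&\equiv\forall x_{j+1}\dots\forall x_k\,\exists y\,
 A[\vec s,x_{j+1},\dots,x_k,y].
\end{align*}
For the empty tuple these are the Skolem axiom
$F\equiv\forall\vec xA[\vec x,f(\vec x)]$ and the original axiom
$G\equiv\forall\vec x\exists yA$. A \emph{Skolem inference} is an
\rL\forall-inference with a principal formula $F(s_1,\dots,s_{k-1})$.

The \emph{deep replacement} $\{r/s\}$ puts the term $s$ for all occurrences of
the term $r$, including those inside indices at any level of nesting. An
inference is \emph{invariant} if, for every $f$-term $r$ and every term $s$, the
replacement $\{r/s\}$ carries its principal, minor and side formulas to those of
an inference by the same rule. A proof is \emph{free for $f$} if all its
non-invariant inferences are Skolem inferences.


\section{The translation and its properties}
\label{sc:tr}

\PAR{Definition}

An occurrence of a semiterm in $E$ is \emph{frozen} if all its variable
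occurrences are free in $E$. A variable is \emph{critical in $E$} if it occurs
in a frozen $f$-semiterm of $E$. A semiformula $QxB$ is \emph{critical} if $x$
is critical in $B$. A quantifier inference is \emph{critical} if its principal
formula is.

For instance, $\forall zP(f(x,z))$ is critical and
$\forall x\forall zP(f(x,z))$ is not. In the same way, for $j<k$ the formula
$F(s_1,\dots,s_j)$ is critical exactly when $j=k-1$, because its only non-closed
$f$-semiterm is $f(s_1,\dots,s_j,x_{j+1},\dots,x_k)$.

\PAR{Lemma}
\label{par:crit}
{\itshape A critical inference is not invariant.}

\begin{proof}
Let $QxB$ be the principal and $B_x[t]$ the minor formula. Take a frozen
$f$-semiterm $u$ of $B$ that contains $x$. As $QxB$ is closed, $u$ has no other
variable, so $r\equiv u_x[t]$ is an $f$-term. Apply $\{r/a\}$ for any constant
$a$. The minor formula now has $a$ at the position of $u$. The principal formula
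still has $f$ there, since neither $u$ nor any semiterm around it is closed. So
the former is not an instance of the latter.
\end{proof}

\PAR{The translation}
\label{par:tr}

Let $\bot_1\equiv\bot$ and $\bot_{d+1}\equiv\bot\land\bot_d$. Dually, let
$\top_1\equiv\top$ and $\top_{d+1}\equiv\top\lor\top_d$. Both $\bot_d$ and
$\top_d$ have depth $d$. Define $E^*$ by recursion on $E$:
\begin{align}
(\hc{D})^*&\equiv\hc{D^*},\label{eq:c}\\
f(\vec t\,)^*&\equiv\hc{\exists yA[\vec t^{\,*},y]}
 &&\text{if $f(\vec t\,)$ is closed},\label{eq:f}\\
(\forall xB)^*&\equiv\forall x\bot_{\dep(B)},\quad
(\exists xB)^*\equiv\exists x\top_{\dep(B)}
 &&\text{if $x$ is critical in $B$}.\label{eq:q}
\end{align}
The value at a non-closed $f(\vec t\,)$ plays no role; let it be $t_1^*$. In all
other cases the translation keeps the outermost symbol and translates the
immediate constituents, if any. In particular $(QxB)^*\equiv QxB^*$ when $QxB$
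is not critical. Tuples and multisets are translated member by member.

By induction along the definition, $E^*$ is an expression of $\Lh$ whose free
variables are among those of $E$. So the indices in \eqref{eq:c} and
\eqref{eq:f} are quantifier formulas of $\Lh$, as they must be. By the same
induction, $\dep(B^*)=\dep(B)$, and $E^*\equiv E$ whenever $E$ belongs to $\Lh$.

\paragraph{Example.}
Let $A\equiv P(x_1,y)$, let $e$ be a constant of $L$, and put
$a\equiv\hc{\exists yP(e,y)}$. Then
\[
f(e)^*\equiv a,\qquad
f(f(e))^*\equiv\hc{\exists yP(a,y)},\qquad
(\hc{\forall zP(z,f(e))})^*\equiv\hc{\forall zP(z,a)}.
\]

\PAR{Substitution lemma}
\label{par:subst}
{\itshape If $x$ is not critical in $E$, then
$(E_x[t])^*\equiv(E^*)_x[t^*]$ for every term $t$.}

\begin{proof}
By induction on $E$. If $x$ is not free in $E$, both sides are $E^*$. This
covers constants. It also covers $f$-semiterms, since all variables of an
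$f$-semiterm are critical in it. If $E\equiv x$, both sides are $t^*$. If $E$ is
formed by a connective or by a function or predicate symbol of $L$, then $x$ is
critical in none of its immediate constituents, and the induction hypothesis
applies to them.

There remains $E\equiv QzB$ with $z\not\equiv x$. Putting the closed term $t$
for the free occurrences of $x$ does not affect whether an $f$-semiterm of $B$
is frozen or contains $z$, and the $f$-semiterms inside $t$ are closed. So $z$
is critical in $B_x[t]$ if and only if it is critical in $B$. If it is, both
sides are the same formula by \eqref{eq:q}. If it is not, the frozen
$f$-semiterms of $B$ do not contain $z$ and hence are frozen in $E$. Then $x$ is
not critical in $B$, and the induction hypothesis gives
\[
(E_x[t])^*\equiv Qz\,(B_x[t])^*\equiv Qz\,(B^*)_x[t^*]\equiv(E^*)_x[t^*].
\qedhere
\]
\end{proof}

Let $\vec s$ be a $k$-tuple of terms. When the terms $\vec s,f(\vec s)$ are
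substituted into $A$ one at a time, only closed $f$-semiterms appear, so no
variable is ever critical. Since $A^*\equiv A$, the lemma and \eqref{eq:f} yield
\begin{equation}
F(\vec s)^*\equiv A[\vec s^{\,*},f(\vec s)^*]\equiv
A\bigl[\vec s^{\,*},\hc{\exists yA[\vec s^{\,*},y]}\bigr].
\label{eq:key}
\end{equation}
This is the minor formula of an \rL\exists-inference with principal formula
$G(\vec s^{\,*})$.


\section{Eliminating Skolem functions}
\label{sc:el}

We keep the notation and the assumptions of Par.~\ref{par:free}. Under
hypothesis (i), the next statement is Theorem~8.2 of \cite{Ko}.

\PAR{Elimination theorem \textnormal{(Skolem witnessing function)}}
\label{par:thm}
{\itshape
Let $\pi$ be a proof of length $l$ of
\[
\forall\vec xA[\vec x,f(\vec x)],\Gamma\To\Delta,
\]
where $\Gamma$ and $\Delta$ consist of formulas of $\Lh$. Suppose that
\begin{itemize}
\item[\textup{(i)}] $\pi$ is free for $f$ and has $n$ non-invariant inferences,
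or, more generally,
\item[\textup{(ii)}] $\pi$ has $n$ critical inferences, all of them weak.
\end{itemize}
Then $\forall\vec x\exists yA[\vec x,y],\Gamma\To\Delta$ has a proof in $L$ of
length $l+n$ whose cut-rank is that of $\pi$.
}

\medskip
The induction needs a statement about arbitrary sequents. For a finite multiset
$\Omega$ of tuples of terms, each of length less than $k$, let $F(\Omega)$
consist of the formulas $F(\vec s)$ and $G(\Omega^*)$ of the formulas
$G(\vec s^{\,*})$, where $\vec s$ runs through $\Omega$.

\PAR{Elimination lemma}
\label{par:lem}
{\itshape
Let $\rho$ be a proof of $F(\Omega),\Pi\To\Lambda$ with length $l$, cut-rank $q$
and $n$ critical inferences, all of them weak. Then
$G(\Omega^*),\Pi^*\To\Lambda^*$ has a proof in $L$ with length $l+n$ and
cut-rank $q$.
}

\begin{proof}
By induction on $\rho$. Let $I$ be its last inference, possibly an axiom.

\emph{Case 1: $I$ is an \rL\forall-inference with principal formula $F(\vec s)$,
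where $\vec s\in\Omega$.}
The minor formula is $F(\vec s,t)$ for some term $t$. If the tuple $\vec s,t$ is
shorter than $k$, then $I$ is not critical. Apply the induction hypothesis to
the premise, with this tuple added to $\Omega$, and finish with \rL\forall\ on
$G(\vec s^{\,*})$ with the term $t^*$.

If the tuple has length $k$, then $I$ is critical. Apply the induction
hypothesis with $F(\vec s,t)$ added to $\Pi$. By \eqref{eq:key} we may finish
with \rL\exists\ followed by \rL\forall:
\begin{equation}
\dfrac{
 \dfrac{F(\vec s,t)^*,\,G(\Omega^*),\,\Pi^*\To\Lambda^*}
       {G(\vec s^{\,*},t^*),\,G(\Omega^*),\,\Pi^*\To\Lambda^*}}
 {G(\Omega^*),\,\Pi^*\To\Lambda^*}.
\label{eq:fig}
\end{equation}
Thus $I$ is replaced by two inferences if it is critical and by one if it is
not, and the length is $l+n$.

A universal formula in an antecedent can be principal only in \rL\forall. So in
the remaining cases the members of $F(\Omega)$ are side formulas of $I$.

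\emph{Case 2: Case 1 does not apply and $I$ is not critical.}
Apply the induction hypothesis, with the same $\Omega$, to the premises, if any.
The required sequent then follows by the same rule. For axioms, propositional
rules and cuts, this holds because the translation preserves atomicity, $\top$,
$\bot$ and the connectives. For a quantifier rule, the principal formula $QxB$
becomes $QxB^*$, and the minor formula $B_x[t]$ becomes $(B^*)_x[t^*]$ by
Lemma~\ref{par:subst}. If the rule is strong, then $t\equiv\hc{QxB}$, and
$t^*\equiv\hc{QxB^*}$ by \eqref{eq:c}, as the rule demands. The lengths add up
to $l+n$, and a cut-formula keeps its depth.

\emph{Case 3: Case 1 does not apply and $I$ is critical.}
Then $I$ is weak. By \eqref{eq:q}, the required sequent has some
$\forall x\bot_d$ in its antecedent or some $\exists x\top_d$ in its succedent,
and we prove it directly. In the first situation, work upwards by \rL\forall\
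and, if $d>1$, by \rL\land. This reaches a sequent with $\bot$ in the
antecedent, which is an axiom. If $q>0$, derive that sequent instead by a cut on
$\bot_q$, whose two premises are again axioms. The result has cut-rank $q$.

If $q=0$, we have used at most $3$ sequents, while $l\ge2$. If $q>0$, we have
used at most $5$, while $l\ge4$ because $\rho$ has a cut above $I$. Since
$n\ge1$, the length is at most $l+n$. Repeating the \rL\forall-inference, and
carrying the spare copies of $\bot_d$ as side formulas, makes it exactly $l+n$.
In the second situation use \rR\exists, \rR\lor\ and the axiom for $\top$ in the
same way.
\end{proof}

\begin{proof}[Proof of the elimination theorem]
Skolem inferences are critical, and critical inferences are non-invariant by
Lemma~\ref{par:crit}. Under (i), the non-invariant inferences of $\pi$ are
Skolem inferences. So the three classes coincide in $\pi$, and (ii) holds with
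the same $n$. Under (ii), apply Lemma~\ref{par:lem} with $\Omega$ consisting of
the empty tuple, and recall that $\Gamma^*=\Gamma$ and $\Delta^*=\Delta$.
\end{proof}

\PAR{Remarks}
\label{par:rem}

(a) Case 3 is needed even under (i), although it is not spelled out in the arXiv
version of \cite{Ko}. Take $k=2$, $A\equiv P(y)$ and a constant $e$, and prove
$F\To\exists yP(y)$ by a cut on $F(e)$. Derive the left premise by instantiating
$F$ and the right premise by instantiating the cut-formula. This proof is free
for $f$, but one of its Skolem inferences does not come from the endsequent.

(b) The count $l+n$ presupposes that $y$ occurs in $A$. Indeed,
$\forall xP(x)\To P(e)$ has a proof with $l=2$ and $n=0$, whereas
$\forall x\exists yP(x)\To P(e)$ needs three sequents. If $y$ does not occur in
$A$, the construction still works, but the extra inferences in \eqref{eq:fig}
are no longer counted by $n$. Without the padding in Case 3, the same induction
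then gives length at most $2l-1$ and the same cut-rank.

\PAR{Skolem counterexample functions}

The dual notions are obtained by exchanging $\forall$ and $\exists$ in the
displayed prefixes of $F(\vec s)$ and $G(\vec s)$. Skolem inferences are now the
\rR\exists-inferences with a principal formula $F(s_1,\dots,s_{k-1})$, and
freeness for $f$ is understood accordingly. The next statement contains
Theorem~8.7 of \cite{Ko}.

\PAR{Elimination theorem \textnormal{(Skolem counterexample function)}}
{\itshape
Let $\pi$ be a proof of length $l$ of
$\Gamma\To\Delta,\exists\vec xA[\vec x,f(\vec x)]$, where $\Gamma$ and $\Delta$
consist of formulas of $\Lh$. If $\pi$ satisfies \textup{(i)} or \textup{(ii)}
of Theorem~\ref{par:thm}, then
$\Gamma\To\Delta,\exists\vec x\forall yA[\vec x,y]$ has a proof in $L$ of length
$l+n$ whose cut-rank is that of $\pi$.
}

\begin{proof}
Write $\forall y$ for $\exists y$ in \eqref{eq:f} and \eqref{eq:key}, and move
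$F(\Omega)$ and $G(\Omega^*)$ to the succedent in Lemma~\ref{par:lem}. Case 1
then has \rR\exists\ in place of \rL\forall\ and \rR\forall\ in place of
\rL\exists. Lemmas \ref{par:crit} and \ref{par:subst}, Cases 2 and 3, and the
passage from (i) to (ii) are unchanged.
\end{proof}


\section{Conclusion}

Komara's elimination theorem comes down to the fact that one translation
commutes with every instantiation that closes no $f$-semiterm. By
Lemma~\ref{par:crit} and hypothesis (ii), a bound of less than $2l$ sequents
already holds when only the strong inferences are required to be invariant.

As in \cite{Ko}, the bound counts sequents of \LKh. It does not count the
symbols in the indices of Henkin constants. The method also stops at critical
strong inferences, which are needed to prove lemmas such as $\forall xP(f(x))$
by generalization. It therefore does not answer Pudl\'ak's question for
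unrestricted proofs.


\end{document}
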